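# Paying for the Curvature of Feasible Sets: Near-Tight Oracle Bounds for Strongly Convex Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how many Linear Optimization (LO) calls it takes to give a convex set curvature. Mhammedi (2022) obtains $\widetilde O(T^{2/3})$ regret on a general set $\mathcal C\subset\mathbb R^d$ by passing to a strongly convex approximation, on which each LO step costs $\widetilde O(d)$ calls to an oracle for $\mathcal C$. We prove that no other approximation, and no other algorithm, can remove this factor $d$. More generally, every approximation with a fraction $\rho$ of that curvature and the same error requires $\Omega(\rho d)$ calls per high-accuracy LO step. The bound holds for randomized constructions, for well-rounded sets, and when the cost is shared among exponentially many steps. We also construct a random approximation of any well-rounded set that needs only $\widetilde O(1+\rho d)$ expected calls, so the whole trade-off is tight up to logarithms. The same arguments show that accurately evaluating the gradient of some convex, $L$-smooth, $\varepsilon$-approximation of a convex $1$-Lipschitz function costs $\widetilde\Theta(d/(L\varepsilon))$ first-order calls, for $1\le L\varepsilon\le d$.

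## 1 Introduction

Projection-free algorithms access their feasible set $\mathcal C\subset\mathbb R^d$ through a Linear Optimization Oracle (LOO). In Online Convex Optimization, one call per round gives $O(T^{3/4})$ regret on any set [HK12]. Curvature helps because the maximizer of a linear function over a strongly convex set is a Lipschitz function of the direction. Mhammedi [Mha22] uses this stability to obtain $\widetilde O(\sqrt T)$ regret on such sets.

For a set with flat parts, one can manufacture curvature. Suppose that $\mathbb B(r)\subseteq\mathcal C\subseteq\mathbb B(R)$. Molinaro [Mol20] constructs a set $\mathcal C'$ with $\mathcal C'\subseteq\mathcal C\subseteq(1+\alpha)\mathcal C'$ whose strong convexity parameter is of order
$$\mu_\star:=\alpha r/R^2 .$$
A thin cylinder shows that this order is the largest possible in general. In [Mha22, Lemma 15], an LOO for this $\mathcal C'$ is implemented to inverse-polynomial accuracy with $\widetilde O(d)$ calls to the LOO for $\mathcal C$. This step accounts for the entire dimension dependence in the oracle complexity of that paper's $\widetilde O(T^{2/3})$ algorithm.

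Molinaro's set is only one of many strongly convex approximations. One could design $\mathcal C'$ to be cheap to optimize over, choose it at random, or reuse calls across rounds. We determine how much these options can save.

**Contributions.** Our main result is a lower bound for all approximations at once (Theorem 6). Computing maximizers over any $\mu$-strongly convex $(1+\alpha)$-approximation, to within distance $\delta$, requires
$$\Omega\big(\min\{d\mu/\mu_\star,\ R/\delta\}\big)$$
calls per direction. The algorithm may be randomized, may query anywhere, and may output points outside the span of the oracle's answers. It may also receive $e^{\Omega(d)}$ directions together. The $\widetilde O(d)$ of [Mha22] is therefore optimal up to logarithms.

Our second result shows that less curvature is proportionally cheaper (Theorem 7). A small random linear distortion of Molinaro's set needs $\widetilde O(1+\kappa d\mu/\mu_\star)$ expected calls, where $\kappa=R/r$. For constant $\kappa$, a budget of $m\le d$ calls thus buys curvature $\widetilde\Theta(m\mu_\star/d)$. This saving requires randomness (Proposition 8). Both bounds carry over to the smoothing of convex functions (Theorem 9).

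| Approximation | Curvature | LOO calls per direction | Reference |
|---|---|---|---|
| Molinaro's set | $\Theta(\mu_\star)$ | polynomial | [Mol20] |
| Molinaro's set | $\Theta(\mu_\star)$ | $\widetilde O(d)$ | [Mha22] |
| Any, possibly random | $\mu=O(\mu_\star)$ | $\Omega(d\mu/\mu_\star)$ | **Theorem 6** |
| Randomly distorted | $\mu\le\mu_\star/2$ | $\widetilde O(1+d\min\{1,\kappa\mu/\mu_\star\})$ | **Theorem 7** |
| Any non-random, $\alpha\le\frac1{100d}$ | any $\mu>0$ | $\Omega(d)$ | **Proposition 8** |

*Table 1: Oracle complexity at an inverse-polynomial accuracy $\delta\le R/(5d)$. The lower bounds assume $\kappa\ge3$ and $\alpha\le10^{-4}$.*

**Related Works.** The closest works are [Mol20, Mha22], which give upper bounds for one approximation. Classical lower bounds [NY83] address the cost of a prescribed convex program, such as a proximal step. They do not apply when the algorithm may choose the approximation.

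Regret lower bounds of order $T^{3/4}m^{-1/4}$ for $m$ calls per round were proved recently [Sin26, WGKT26]; see also [Agg26]. Comparing them with the reduction of [Mha22] can force at most about $1/\alpha$ calls, however large $d$ is. The lower bounds of [GL26] concern optimization over a set that is already strongly convex. We know of no earlier lower bound for our problem that grows with $d$.

For nonconvex functions, Kornowski and Shamir [KS22] prove a trade-off between smoothness and queries, and [JKL+23, Kor26] show that deterministic smoothing is hard. These results rely on nonconvexity. Convex functions admit smoothings with cheap unbiased or nearly unbiased gradient estimates [DBW12, ACJ+21]. Our subject is the cost of accurate answers, which is what [Mha22] uses.

We borrow several tools. The first integration by parts in our lower bound is the one behind fingerprinting and score attacks in privacy [CWZ23]. A hidden matrix that couples two blocks of coordinates also appears in bandit lower bounds [RH26]. Our algorithm combines Kelley's model [Kel60], the center-of-gravity method [Lev65] and annealing [KV06]. Its analysis uses the fact that a convex Lipschitz function has small Hessian trace at a random point [ALST14, LSV18].

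**Outline.** §2 defines the model and §3 gives two helper results. The lower bound is in §4 and the algorithm in §5. We discuss limitations in §6. Full proofs are in Appendix A.

## 2 Notation and Definitions

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathbb B(r)$ for the closed ball of radius $r$ about the origin. The support function and gauge of a set $\mathcal K$ are $\sigma_{\mathcal K}$ and $\gamma_{\mathcal K}$. The Moreau envelope of a convex function $f$ is
$$f_\lambda(w):=\min_y\Big\{f(y)+\frac{\|y-w\|^2}{2\lambda}\Big\}.$$
A first-order call to $f$ returns a value and a subgradient.

An *instance* is a compact convex set $\mathcal C$ with $\mathbb B(r)\subseteq\mathcal C\subseteq\mathbb B(R)$, together with an oracle $\mathcal O(w)\in\arg\max_{v\in\mathcal C}\langle v,w\rangle$ defined for $w\ne0$. We set $\kappa:=R/r$.

**Definition 1** ([GH15]). A set $\mathcal K$ is *$\mu$-strongly convex* if, for all $x,y\in\mathcal K$ and $\theta\in[0,1]$, it contains the ball of radius $\frac\mu2\theta(1-\theta)\|x-y\|^2$ about $\theta x+(1-\theta)y$.

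**Lemma 2** (see [Mha22, Lemma 4]). *If $\mathcal K$ is compact and $\mu$-strongly convex, then each direction $w\neq0$ has the unique maximizer $\nabla\sigma_{\mathcal K}(w)$, and*
$$\|\nabla\sigma_{\mathcal K}(w)-\nabla\sigma_{\mathcal K}(w')\|\le\frac{2\|w-w'\|}{\mu(\|w\|+\|w'\|)}\qquad\text{for all }w,w'\ne0 .$$

**Definition 3.** An *$(\alpha,\mu,\delta)$-curving scheme for $T$ directions* has three parts:

1. A random seed $\xi$, drawn independently of the instance.
2. For each instance and seed value, a compact $\mu$-strongly convex set $\mathcal C'$ with $\mathcal C'\subseteq\mathcal C\subseteq(1+\alpha)\mathcal C'$.
3. An algorithm that receives $\xi$ and nonzero directions $w_1,\dots,w_T$, calls $\mathcal O$ adaptively, and returns $\hat v_1,\dots,\hat v_T$. It may toss private coins. For every instance, seed value, list of directions and index $j$,
$$\mathbb P_{\rm coins}\big[\|\hat v_j-\nabla\sigma_{\mathcal C'}(w_j)\|\le\delta\big]\ge3/4 .$$

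The scheme has *cost* $m$ if, for every instance and list of directions, the expected number of calls over the seed and the coins is at most $mT$.

All maps are assumed measurable, and algorithms halt almost surely. A scheme knows all numerical parameters, and only oracle calls are charged. Receiving the directions together can only help, so the model covers preprocessing, caching and warm starts. The construction of [Mha22] is a scheme with a constant seed and $\mu=\Theta(\mu_\star)$.

## 3 Building Blocks: Two Helper Results

This section provides one tool for the lower bound and one for the algorithm.

**A robust center.** We will compare an algorithm's behavior on two instances that differ in one vertex. There are exponentially many vertices, so we cannot afford an error of $\delta$ for each. We therefore summarize the output distribution by a point whose error scales with the probability of seeing that vertex.

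Say that a distribution $P$ on $\mathbb R^d$ is *concentrated at $g$* if $P(g+\mathbb B(\delta))\ge3/4$. Let $S(v):=(1-2\delta/\|v\|)_+\,v$, with $S(0)=0$. This map is the identity minus the projection onto $\mathbb B(2\delta)$, so it is $1$-Lipschitz.

**Lemma 4.** *There is a map $P\mapsto\operatorname{cen}(P)\in\mathbb R^d$ with the following properties. Suppose that $P,P'$ are concentrated at $g,g'$ and have total variation distance at most $\tau$. Then*

- **I)** $\|\operatorname{cen}(P)-g\|\le3\delta$;
- **II)** *$S(g-g')\neq0$ implies $\tau\ge1/2$;*
- **III)** $\|\operatorname{cen}(P)-\operatorname{cen}(P')-S(g-g')\|\le86\,\delta\tau$.

**Proximal steps at a random point.** Algorithm 1 computes $\nabla f_\lambda(w)$. It keeps a piecewise affine lower model of $f$ and queries the mean of the model's Gibbs distribution. We display it for $\lambda=1$ and $1$-Lipschitz $f$. For a $G$-Lipschitz $f$ and general $\lambda$, run it on $y\mapsto f(\lambda Gy)/(\lambda G^2)$ at $w/(\lambda G)$ with accuracy $\delta/G$, and multiply the output by $G$.

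> **Algorithm 1: Annealed cutting planes.**
> **Require:** A convex $1$-Lipschitz $f$, a point $w$, and $\delta\in(0,1]$.
>
> 1. Query $f$ at $w$ and let $M$ be the resulting affine minorant. Set $J=\lceil\log_4(16d/\delta^4)\rceil$.
> 2. For $\beta=1,4,\dots,4^J$:
>    - (a) Let $\nu$ have density proportional to $\exp(-\beta M(y)-\frac\beta2\|y-w\|^2)$, and let $\bar y$ be its mean.
>    - (b) Query $f$ at $\bar y$ and let $\ell$ be the resulting affine minorant.
>    - (c) If $f(\bar y)>\mathbb E_\nu M+1/\beta$, set $M\leftarrow\max\{M,\ell\}$ and go back to (a).
> 3. Return $w-\bar y$.

**Proposition 5.** *Let $f$ be convex and $G$-Lipschitz, $\lambda>0$, and $0<\delta\le G$. For every $w$, Algorithm 1 returns a vector within $\delta$ of $\nabla f_\lambda(w)$ after $O(d\ln^2(2dG/\delta))$ calls. If $w\sim\mathcal N(w_0,s^2I)$, its expected number of calls is*
$$O\Big(\big(1+\lambda G\sqrt d/s\big)\ln^2(2dG/\delta)\Big).$$

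## 4 A Lower Bound for All Strongly Convex Approximations

We first explain informally where the trade-off comes from. We then state the theorem and sketch its proof.

**Warmup: schemes that mix vertices.** Suppose that $\mathcal C$ is a polytope and that each maximizer over $\mathcal C'$ is exactly a mixture of $m$ vertices. The Jacobian of $\nabla\sigma_{\mathcal C'}$ then has rank at most $m$. By Lemma 2, its trace at a unit direction is at most $m/\mu$.

Now consider a wide, flat face of $\mathcal C$ at height about $r$. The maximizer must cross this face while the direction turns by an angle of about $\alpha r/R$. The same is true in $\Omega(d)$ orthogonal directions, so the trace averages about $d/\mu_\star$. This suggests $m\gtrsim d\mu/\mu_\star$.

**General schemes: a hidden matrix.** A general scheme can add a vector of its own choosing to the output, so its Jacobian can have full rank. To deal with this, we force the output to contain something that only the oracle can reveal. We build a face from random vertices $(y_i,\Theta y_i+z_i)$, where $\Theta$ is a hidden matrix and $z_i$ is noise. In direction $(x,0)$, the maximizer over any good approximation must correlate with $\Theta x$. We then charge this correlation to the vertices that the algorithm has seen.

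**Theorem 6.** *There are absolute constants $c,d_0>0$ such that the following holds. Let $d\ge d_0$, $\kappa\ge3$, $0<\alpha\le10^{-4}$, $0<\delta\le R/300$ and $1\le T\le e^{d/30}$. Every $(\alpha,\mu,\delta)$-curving scheme for $T$ directions has cost*
$$m\ \ge\ c\,\min\Big\{\frac{d\mu}{\mu_\star},\ \frac R\delta\Big\}.$$

**Parameter Tuning.** For $1$-Lipschitz losses, the reduction of [Mha22] uses accuracy $\delta=R/T$. Its regret guarantee is of order $R(\alpha T+\sqrt{T/(\mu R)})$, up to logarithms. In the range of Theorem 6, a cost $m<cT$ forces $\mu\le m\mu_\star/(cd)$. The guarantee is then
$$\Omega\big(R\,(\kappa d/m)^{1/3}\,T^{2/3}\big),$$
however $\alpha$ and $\mathcal C'$ are chosen. This limits what the reduction can certify. It is not a lower bound on the regret of other online algorithms.

**Proof Sketch of Theorem 6.** Take $x,y_i,z_i$ and $\Theta$ Gaussian in dimension $n\approx d/3$, with about $e^n$ vertices. Tilt the normal of the face by $s(x,0)$, where $s\asymp\alpha r/R$. Let $\bar v$ be the robust center of the output, and let $\bar v^{(i)}$ be the center after deleting vertex $i$. Below, inner products are taken in the second block of coordinates.

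The approximation guarantee gives $\mathbb E\langle\bar v,\Theta x\rangle\gtrsim R$. The algorithm learns about $\Theta$ only through the vertices, so integration by parts in $\Theta$ gives
$$\mathbb E\langle\bar v,\Theta x\rangle=\sum_i\mathbb E\big[\langle\bar v-\bar v^{(i)},z_i\rangle\langle y_i,x\rangle\big].$$
By Lemmas 2 and 4, the difference $\bar v-\bar v^{(i)}$ is close to a $(2s/\mu)$-Lipschitz function of $x$. That function vanishes unless vertex $i$ is likely to be seen. A second integration by parts, now in $x$, shows that each seen vertex contributes $O(s/(\mu n)+\delta)$. Hence
$$R\lesssim m\,\big(s/(\mu n)+\delta\big).$$
For $T$ directions, we use $T$ independent faces. ∎

## 5 An Algorithm for Every Level of Curvature

We now show that the trade-off of Theorem 6 is attained on well-rounded sets. Let
$$\mathcal C_\lambda:=\{v:\gamma_{\mathcal C}(v)^2+\lambda\|v\|^2\le1\},$$
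which is a rescaling of Molinaro's set. By Fenchel duality,
$$\tfrac12\sigma_{\mathcal C_\lambda}^2=\big(\tfrac12\sigma_{\mathcal C}^2\big)_\lambda. \tag{1}$$
Thus LO on $\mathcal C_\lambda$ amounts to one proximal step, which Proposition 5 makes cheap at a random direction.

We build the randomness into the set itself. The seed is a $d\times d$ matrix $\Gamma$ with independent $\mathcal N(0,1/d)$ entries, conditioned on $\|\Gamma\|\le4$. We define
$$\lambda:=\frac{2\mu}r,\qquad U:=I+\frac{\alpha}{32\kappa}\Gamma,\qquad \mathcal C':=\frac{U^\top\mathcal C_\lambda}{1+\alpha/8}. \tag{2}$$

**Theorem 7.** *Let $0<\alpha\le1$, $0<\mu\le\mu_\star/2$ and $0<\delta\le R$. For every $T$, the set in (2) admits an $(\alpha,\mu,\delta)$-curving scheme that never fails and has cost*
$$O\Big(\big(1+d\min\{1,\kappa\mu/\mu_\star\}\big)\ln^2(2d\kappa R/\delta)\Big).$$

**Oracle Complexity.** For constant $\kappa\ge3$ and inverse-polynomial $\delta\le R/d$, Theorems 6 and 7 match up to logarithms throughout $\mu_\star/d\le\mu\le\mu_\star/2$. At $\mu\asymp\mu_\star$, they match for every $\kappa\geq3$.

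The saving applies to directions chosen independently of the seed. For other directions, the answers remain correct and cost $\widetilde O(d)$ calls. The next result shows that this distinction is unavoidable.

**Proposition 8.** *Let $\kappa\ge3$, and let $n$ be an integer with $2\le n\le\min\{d-1,\frac1{100\alpha},\frac R{5\delta}\}$. There is an instance with the following property. For every $\mu>0$, every $(\alpha,\mu,\delta)$-curving scheme for one direction, and every seed value, some direction requires at least $n/2$ calls in expectation over the private coins.*

Finally, we turn to convex functions. An *$(\varepsilon,L,\delta)$-smoothing scheme* is defined as in Definition 3, with three changes:

- An instance is a convex $G$-Lipschitz function $f$ on $\mathbb R^d$ with a first-order oracle.
- The scheme picks a convex $\tilde f$ with $L$-Lipschitz gradient and $\sup|\tilde f-f|\le\varepsilon$.
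- The algorithm estimates $\nabla\tilde f(w_j)$ at arbitrary points $w_j$.

**Theorem 9.** *Let $d\ge d_0$, $0<\delta\le G/300$ and $1\le T\le e^{d/30}$. Every $(\varepsilon,L,\delta)$-smoothing scheme has cost*
$$\Omega\Big(\min\Big\{\frac{dG^2}{L\varepsilon},\frac G\delta\Big\}\Big).$$
*If $L\ge G^2/\varepsilon$, there is a scheme with cost $O\big((1+\frac{dG^2}{L\varepsilon})\ln^2(dG/\delta)\big)$.*

## 6 Discussion

We have shown that, at high accuracy, the cost of curving a well-rounded set is proportional to the curvature obtained, up to logarithms. The construction of [Mha22] lies at one end of this trade-off and is near-optimal there.

Three gaps remain. First, Theorem 7 loses a factor of up to $\kappa$ at intermediate curvature. Second, we do not settle the low-accuracy regime: subgradient methods compute a proximal step with $O(G^2/\delta^2)$ calls, while our lower bound saturates at $G/\delta$. Third, Algorithm 1 uses exact expectations under log-concave distributions, and we have not analyzed its running time.

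Our lower bound concerns schemes that fix $\mathcal C'$ before seeing the directions and are accurate for every seed value. It does not cover methods that build $\mathcal C'$ as the directions arrive, or that use only unbiased estimates of maximizers. These remain possible routes to cheaper reductions.

## Appendix A: Proofs

### A.1 Proof of Lemma 4

Define
$$\omega_P(v):=\big(P(v+\mathbb B(2\delta))-\tfrac12\big)_+\in[0,\tfrac12].$$
This weight is at least $1/4$ on $g+\mathbb B(\delta)$ and vanishes outside $g+\mathbb B(3\delta)$. The measure $Q:=\omega_PP$ therefore has mass at least $3/16$. Let $\operatorname{cen}(P)$ be its barycenter, which does not depend on $g$. This gives I.

If $\|g-g'\|>2\delta$, the two balls of radius $\delta$ are disjoint, so $\tau\ge1/2$. This gives II. In this case, the left side of III is at most $6\delta+2\delta\le16\delta\tau$.

Otherwise, $S(g-g')=0$. Both $Q$ and $Q':=\omega_{P'}P'$ are supported within $8\delta$ of $\operatorname{cen}(P')$. Since $|\omega_P-\omega_{P'}|\le\tau$ and $\omega_{P'}\le1/2$, the measure $|Q-Q'|$ has mass at most $2\tau$. Hence
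$$\tfrac3{16}\|\operatorname{cen}(P)-\operatorname{cen}(P')\|\le\Big\|\int(v-\operatorname{cen}(P'))\,d(Q-Q')(v)\Big\|\le16\delta\tau,$$
which gives III. ∎

### A.2 Proof of Theorem 6

We prove a more general statement, which will also give Theorem 9.

**Proposition 10.** *Let $d\geq d_0$, $\kappa\ge3$, $0<\varepsilon\le r/2000$, $0<\delta\le R/300$ and $1\le T\le e^{d/30}$. Suppose that each instance and seed value determine a convex $R$-Lipschitz function $h$ such that*

- **(a)** *$|h(w)-\sigma_{\mathcal C}(w)|\le\varepsilon$ whenever $\sigma_{\mathcal C}(w)\le3r$;*
- **(b)** *$\nabla h$ exists and is $L$-Lipschitz on $\{\|w\|\ge1\}$.*

*An algorithm that estimates $\nabla h(w_1),\dots,\nabla h(w_T)$ in the sense of Definition 3 has cost*
$$m=\Omega\big(\min\{dR^2/(L\varepsilon),\ R/\delta\}\big).$$

Theorem 6 follows with $h=\sigma_{\mathcal C'}$, $\varepsilon=3\alpha r$ and $L=1/\mu$. Indeed, $0\le\sigma_{\mathcal C}-\sigma_{\mathcal C'}\le\alpha\sigma_{\mathcal C}$ gives (a), and Lemma 2 gives (b).

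**Proof.** Let
$$n:=\lfloor d/3\rfloor,\qquad N:=\lceil e^n\rceil,\qquad s:=800\varepsilon/R .$$
All $o(1)$ terms below tend to zero as $n\to\infty$, uniformly in the other parameters. We use three standard Gaussian facts:

- A vector with $k$ independent $\mathcal N(0,1/n)$ entries has norm above $\sqrt{k/n}+t$ with probability at most $e^{-nt^2/2}$.
- An $n\times n$ matrix with such entries has expected norm at most $2$, and norm above $2+t$ with probability at most $e^{-nt^2/2}$.
- The expected maximum $M_N$ of $N$ independent standard Gaussians is $(1+o(1))\sqrt{2n}$.

**The instance.** Write $\mathbb R^d=\mathbb R^n\times\mathbb R^n\times\mathbb R^{d-2n}$, and let $[z]:=(0,z,0)$. Fix unit vectors $e_1,\dots,e_T\in\mathbb R^{d-2n}$ with pairwise inner products at most $1/2$. To see that they exist, note that each cap $\{\langle\cdot,e\rangle\geq1/2\}$ has measure at most $e^{-n/8}$. A maximal family therefore has at least $e^{n/8}\ge T$ members.

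Draw $x,y_{ji},z_{ji}\in\mathbb R^n$ and $\Theta_j\in\mathbb R^{n\times n}$, for $j\le T$ and $i\le N$. All their entries are independent $\mathcal N(0,1/n)$ variables, independent of the seed. Set
$$a_{ji}:=(y_{ji},\ \Theta_jy_{ji}+z_{ji}),\qquad v_{ji}:=\Big(\frac R{24}a_{ji},\ 2re_j\Big),\qquad w_j:=(sx,\ 0,\ e_j).$$
Call $v_{ji}$ a *vertex* if $\|a_{ji}\|\le12$. Let $\mathcal C$ be the convex hull of $\mathbb B(r)$ and the vertices. Since $R^2/4+4r^2\le R^2$, we have $\mathcal C\subseteq\mathbb B(R)$. On a query $w$, the oracle returns the maximizing vertex of least index. If no vertex is a maximizer, it returns $rw/\|w\|$.

Deleting $v_{ji}$ gives another valid instance, which is a function of the remaining $a$'s. Its oracle differs from the original one only on queries whose original answer is $v_{ji}$.

Let $\pi_{ji}$ be the probability, over the private coins, that the algorithm receives $v_{ji}$ when run on $\mathcal C$ with directions $w_1,\dots,w_T$. Coupling the coins shows that deleting $v_{ji}$ changes the output distribution by at most $\pi_{ji}$ in total variation. Each call returns at most one vertex, so almost surely
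$$\mathbb E_\xi\sum_{j,i}\pi_{ji}\le mT. \tag{3}$$

In Steps 1–3, we fix $j$ and drop it from $\Theta_j,y_{ji},z_{ji},a_{ji}$ and $\pi_{ji}$. Let $g:=\nabla h(w_j)$, and let $\bar v$ be the robust center of the law of $\hat v_j$ over the coins. Let $g^{(i)}$ and $\bar v^{(i)}$ be the same objects after deleting $v_{ji}$, with the same seed and directions. All four vectors have norm at most $R+3\delta$.

**Step 1: the answer correlates with $\Theta x$.** Let $\mathcal E$ be the event that
$$\|x\|\le2,\qquad\|\Theta\|\le3,\qquad\max_i\|(y_i,z_i)\|\le3 .$$
Then $\mathbb P[\mathcal E^c]\le2e^{-n/2}+Ne^{-9n/8}=o(1)$. On $\mathcal E$, every $a_i$ has norm at most $12$.

Consider a direction $(u,e_j)$ with $u\in\mathbb R^{2n}$ and $\|u\|\le r/R$. Vertices of group $j$ have value in $[\frac32r,\frac52r]$ in this direction. All other vertices, and all points of $\mathbb B(r)$, have value at most $\frac32r$. So, on $\mathcal E$,
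$$\sigma_{\mathcal C}(u,e_j)=2r+\frac R{24}\max_i\langle a_i,u\rangle\le3r. \tag{4}$$
On $\mathcal E$, both $u=s(x,0)$ and $u=s(x,-\Theta x/4)$ have norm at most $\frac52s\le r/R$. Define
$$X:=\max_i\langle y_i,x\rangle,\qquad X':=\max_i\Big\{\big\langle y_i,\,x-\tfrac14\Theta^\top\Theta x\big\rangle-\tfrac14\langle z_i,\Theta x\rangle\Big\}.$$
By convexity of $h$, assumption (a) and (4), on $\mathcal E$ we have
$$\frac s4\langle g,[\Theta x]\rangle\ \ge\ h(w_j)-h\Big(w_j-\frac s4[\Theta x]\Big)\ \ge\ \frac{Rs}{24}(X-X')-2\varepsilon. \tag{5}$$

Given $(x,\Theta)$, each of $X$ and $X'$ is a maximum of $N$ i.i.d. centered Gaussians. Hence $\mathbb EX=M_N\,\mathbb E\|x\|/\sqrt n=\sqrt2+o(1)$. Since $\mathbb E\,\Theta^\top\Theta=I$ and $\mathbb E(\Theta^\top\Theta)^2=(2+\frac1n)I$,
$$\mathbb E_\Theta\Big[\big\|x-\tfrac14\Theta^\top\Theta x\big\|^2+\tfrac1{16}\|\Theta x\|^2\Big]=\Big(\frac12+\frac{3+1/n}{16}\Big)\|x\|^2\le\frac34\|x\|^2 .$$
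Jensen's inequality then gives $\mathbb EX'\le\frac{\sqrt3}2\mathbb EX$.

The variables $|X|$, $|X'|$ and $\|\Theta x\|$ are all at most $(1+\max_i\|(y_i,z_i)\|)(1+\|\Theta\|)^2\|x\|$, whose second moment is $O(1)$. By Cauchy–Schwarz, their contributions on $\mathcal E^c$ are $o(1)$. Taking expectations in (5), we get, for large $n$,
$$\mathbb E\langle g,[\Theta x]\rangle\ge R\Big(\frac{\sqrt2\,(1-\sqrt3/2)}6-\frac1{100}-o(1)\Big)\ge\frac R{50}.$$
By Lemma 4.I and $\mathbb E\|\Theta x\|\le1$,
$$\mathbb E\langle\bar v,[\Theta x]\rangle\ge R/50-3\delta\ge R/100. \tag{6}$$

**Step 2: integration by parts in $\Theta$.** Let $\mathcal F$ be generated by $x$, the seed, and the vectors $a$ of all groups. Then $\bar v$ is $\mathcal F$-measurable. Write $a_i=(y_i,b_i)$. Given $\mathcal F$, the matrix $\Theta$ has a Gaussian density proportional to
$$\exp\Big(-\frac n2\|\Theta\|_F^2-\frac n2\sum_i\|b_i-\Theta y_i\|^2\Big).$$
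The gradient of this log-density has conditional mean zero, which says that
$$\mathbb E[\Theta\mid\mathcal F]=\mathbb E\Big[\sum_iz_iy_i^\top\,\Big|\,\mathcal F\Big].$$
Thus $\mathbb E\langle\bar v,[\Theta x]\rangle=\sum_i\mathbb E[\langle\bar v,[z_i]\rangle\langle y_i,x\rangle]$. Moreover, $z_i$ is centered and independent of $(\bar v^{(i)},y_i,x)$. Therefore
$$\mathbb E\langle\bar v,[\Theta x]\rangle=\sum_i\mathbb E\big[\langle\bar v-\bar v^{(i)},[z_i]\rangle\,\langle y_i,x\rangle\big]. \tag{7}$$

**Step 3: integration by parts in $x$.** Fix everything except $x$, and let
$$\psi_i(x):=\big\langle S(g-g^{(i)}),[z_i]\big\rangle .$$
By (b), $\psi_i$ is $2Ls\|z_i\|$-Lipschitz. The gradient of a Lipschitz function vanishes almost everywhere on its zero set. By Lemma 4.II, $\mathbf 1\{\psi_i\ne0\}\le2\pi_i$. Gaussian integration by parts now gives
$$\mathbb E_x[\psi_i(x)\langle y_i,x\rangle]=\frac1n\mathbb E_x\langle\nabla\psi_i(x),y_i\rangle\le\frac{4Ls}n\|y_i\|\|z_i\|\,\mathbb E_x\pi_i .$$
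By Lemma 4.III, $|\langle\bar v-\bar v^{(i)},[z_i]\rangle-\psi_i|\le86\delta\pi_i\|z_i\|$. Combining these two bounds with (6) and (7),
$$\frac R{100}\le\mathbb E\sum_i\|y_i\|\|z_i\|\Big(\frac{4Ls}n+86\delta\|x\|\Big)\pi_i. \tag{8}$$

**Step 4: summing over directions.** Let $W:=\frac12\max_{j,i}\|(y_{ji},z_{ji})\|^2$, which bounds every product $\|y_{ji}\|\|z_{ji}\|$. Since $\mathbb E\exp(\frac n4\|(y_{ji},z_{ji})\|^2)=2^n$, we have, for large $n$,
$$\mathbb EW\le\frac2n\big(\ln(TN)+n\ln2\big)\le4 .$$
Sum (8) over $j$ and average over the seed first, using (3). As $W$ is independent of $x$ and $\mathbb E\|x\|\le1$, we obtain
$$\frac R{100}\le4m\Big(\frac{3200L\varepsilon}{Rn}+86\delta\Big).$$
This proves the proposition. ∎

### A.3 Proof of Proposition 5

By the rescaling in §3, which replaces $s$ by $s/(\lambda G)$, we may assume $\lambda=G=1$. Fix $w$ and let $Z\sim\mathcal N(0,I)$. For a convex Lipschitz function $M$, define
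$$\Phi_M(y):=M(y)+\tfrac12\|y-w\|^2,\qquad\phi(M):=\min\Phi_M,\qquad A_\beta(M):=-\frac1\beta\ln\mathbb E\,e^{-\beta M(w+Z/\sqrt\beta)} .$$
Both $\phi$ and $A_\beta$ are nondecreasing in $M$, and $\phi(f)=f_1(w)$. The distribution $\nu$ in Algorithm 1 has density $(\beta/2\pi)^{d/2}e^{\beta A_\beta(M)-\beta\Phi_M}$.

**Lemma 11.** *The following hold.*

- **I)** *$\phi(M)\le A_\beta(M)$ and $2A_{4\beta}(M)\le\phi(M)+A_\beta(M)$. Also, $A_\beta(f)\le\phi(f)+\sqrt{d/\beta}$.*
- **II)** *When Algorithm 1 leaves phase $\beta$, we have $\Phi_f(\bar y)\le A_\beta(M)+1/\beta$.*
- **III)** *Each update of $M$ in phase $\beta$ increases $\beta A_\beta(M)$ by at least $1/4$.*

**Proof.** I) Let $p$ minimize $\Phi_M$, and set $D(v):=\Phi_M(p+v)-\phi(M)-\frac12\|v\|^2$. The function $D$ is convex and nonnegative, with $D(0)=0$. Shifting the Gaussian integral to $p$ gives
$$\beta\big(A_\beta(M)-\phi(M)\big)=-\ln\mathbb E\,e^{-\beta D(Z/\sqrt\beta)}\ge0 .$$
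Since $D(v/2)\le D(v)/2$,
$$\mathbb E\,e^{-4\beta D(Z/\sqrt{4\beta})}\ge\mathbb E\,e^{-2\beta D(Z/\sqrt\beta)}\ge\big(\mathbb E\,e^{-\beta D(Z/\sqrt\beta)}\big)^2 .$$
Taking logarithms gives the second inequality. For $M=f$, Jensen's inequality gives
$$A_\beta(f)-\phi(f)\le\mathbb ED(Z/\sqrt\beta)=\mathbb Ef(p+Z/\sqrt\beta)-f(p)\le\sqrt{d/\beta}.$$

II) We have
$$0\le\mathrm{KL}\big(\nu\,\|\,\mathcal N(\bar y,I/\beta)\big)=\beta\Big(A_\beta(M)-\mathbb E_\nu M-\tfrac12\|\bar y-w\|^2\Big).$$
Combine this with the exit condition $f(\bar y)\le\mathbb E_\nu M+1/\beta$.

III) The function $\varphi:=\ell-M$ is concave, and $\mathbb E_\nu\varphi=f(\bar y)-\mathbb E_\nu M>1/\beta$. By Prékopa's theorem, $F(t):=\nu\{\varphi\ge t\}$ is log-concave. For $Y\sim\nu$ and $q\in[0,1]$, we have $\mathbb P[F(\varphi(Y))\le q]\le q$. Jensen's inequality then yields the classical bound (cf. [BM64])
$$\ln F(\mathbb E_\nu\varphi)\ge\mathbb E\ln F(\varphi(Y))\ge\int_0^1\ln q\,dq=-1 .$$
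The increase in $\beta A_\beta$ therefore satisfies
$$-\ln\mathbb E_\nu e^{-\beta\varphi_+}\ge-\ln\big(1-e^{-1}(1-e^{-1})\big)>1/4. \qquad∎$$

Let $u:=\nabla f_1$ and $\Lambda_\beta:=\beta(A_\beta(f)-\phi(f))\geq0$. We use the following standard properties of the Moreau envelope. The map $u$ is $1$-Lipschitz with $\|u\|\le1$, and $f_1(z)=f(z-u(z))+\frac12\|u(z)\|^2$. Almost everywhere, the Jacobian $\nabla u$ is symmetric with eigenvalues in $[0,1]$.

**Lemma 12.** *For $\beta\ge1$ and $z\sim\mathcal N(w,I/\beta)$, we have $\Lambda_\beta\le1+(1+\ln\beta)\,\mathbb E\operatorname{tr}\nabla u(z)$.*

**Proof.** Let $\theta:=1/\beta$ and $V(z):=z-(1-\theta)u(z)$. The map $V$ is the identity minus a contraction, so it is a bi-Lipschitz bijection. Substituting $y=V(z)$ in the integral that defines $A_\beta(f)$, and applying Jensen's inequality,
$$\beta A_\beta(f)\le\mathbb E\Big[\beta\Big(\Phi_f(V(z))-\tfrac12\|z-w\|^2\Big)-\ln\det\nabla V(z)\Big].$$
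By concavity, $\ln(1-(1-\theta)t)\ge t\ln\theta$ for $t\in[0,1]$. Hence $-\ln\det\nabla V\le\ln\beta\cdot\operatorname{tr}\nabla u$. Writing $u=u(z)$, we also have
$$\begin{aligned}\Phi_f(V(z))-\tfrac12\|z-w\|^2&=f(z-u+\theta u)+\tfrac{(1-\theta)^2}2\|u\|^2-(1-\theta)\langle u,z-w\rangle\\&\le f_1(z)+\theta-(1-\theta)\langle u,z-w\rangle\\&\le f_1(w)+\theta+\theta\langle u,z-w\rangle .\end{aligned}$$
The first inequality uses that $f$ is $1$-Lipschitz, and the second uses convexity of $f_1$. Finally, Gaussian integration by parts gives $\mathbb E\langle u,z-w\rangle=\beta^{-1}\mathbb E\operatorname{tr}\nabla u\le\mathbb E\operatorname{tr}\nabla u$. ∎

**Number of calls.** Let $M$ be the model at the start of phase $\beta$. All models lie below $f$. By Lemma 11.I and III, the number of calls in this phase is at most
$$1+4\beta\big(A_\beta(f)-\phi(M)\big)=1+4\Lambda_\beta+4\beta\big(\phi(f)-\phi(M)\big).$$
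For $\beta\le4$, the first minorant ensures $\phi(M)\ge f(w)-\frac12\ge\phi(f)-\frac12$. For $\beta\ge16$, the model $M$ is the one that ended phase $\beta/4$. Lemma 11.I and II then give
$$\phi(M)\ge2A_{\beta/4}(M)-A_{\beta/16}(f)\ge\phi(f)-\frac{8+16\Lambda_{\beta/16}}\beta .$$
The total number of calls is therefore at most
$$1+\sum_{k=0}^J(33+68\Lambda_{4^k}).$$
By Lemma 12 and $\operatorname{tr}\nabla u\le d$, this is $O(dJ^2)$.

Now let $w\sim\mathcal N(w_0,s^2I)$. The point $z$ of Lemma 12 then has law $\mathcal N(w_0,\tilde s^2I)$ for some $\tilde s\ge s$. Thus
$$\mathbb E\operatorname{tr}\nabla u(z)=\tilde s^{-2}\,\mathbb E\langle u(z),z-w_0\rangle\le\sqrt d/s,$$
and the expected number of calls is $O((1+\sqrt d/s)J^2)$.

**Accuracy.** Let $p=w-\nabla f_1(w)$, the minimizer of $\Phi_f$. At the end of the last phase, Lemma 11.I and II give
$$\tfrac12\|\bar y-p\|^2\le\Phi_f(\bar y)-\phi(f)\le2\sqrt{d/4^J}\le\delta^2/2 .$$
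So $w-\bar y$ is within $\delta$ of $\nabla f_1(w)$. ∎

### A.4 Proof of Theorem 7

Let $b:=\alpha/8$ and $B:=U^\top/(1+b)$, so that $\mathcal C'=B\mathcal C_\lambda$. We have $\lambda R^2\le\alpha$ and $\|U-I\|\le b/\kappa$. In particular, $\|B\|\le1$ and $\|B^{-1}\|\le9/7$.

**Approximation.** Since $\|v\|/R\le\gamma_{\mathcal C}(v)\le\|v\|/r$, we have $\mathcal C_\lambda\subseteq\mathcal C\subseteq\sqrt{1+\alpha}\,\mathcal C_\lambda$ and $\gamma_{\mathcal C}(\pm(U^\top-I)v)\le b\gamma_{\mathcal C}(v)$. By subadditivity,
$$(1-b)\gamma_{\mathcal C}(v)\le\gamma_{\mathcal C}(U^\top v)\le(1+b)\gamma_{\mathcal C}(v).$$
It follows that $\mathcal C'\subseteq\mathcal C\subseteq\frac{1+b}{1-b}\sqrt{1+\alpha}\,\mathcal C'$. The last factor is at most $(1+\frac{2\alpha}7)(1+\frac\alpha2)\le1+\alpha$.

**Curvature.** The gauge $\gamma$ of $\mathcal C_\lambda$ satisfies $\gamma^2=\gamma_{\mathcal C}^2+\lambda\|\cdot\|^2$. Hence $\gamma(v)\le\sqrt2\|v\|/r$, and for $x,y\in\mathcal C_\lambda$,
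$$\gamma(\theta x+(1-\theta)y)\le\sqrt{1-\lambda\theta(1-\theta)\|x-y\|^2}\le1-\tfrac\lambda2\theta(1-\theta)\|x-y\|^2 .$$
By subadditivity, $\mathcal C_\lambda$ is $(\lambda r/\sqrt2)$-strongly convex. By Definition 1, applying $B$ divides this parameter by at most $\|B\|^2\|B^{-1}\|\le9/7$. So $\mathcal C'$ has parameter at least $\frac79\sqrt2\,\mu\ge\mu$.

**The algorithm.** We answer each direction $w$ separately, and may assume $\|w\|=1$. Let $w':=Uw$, so that $\frac78\le\|w'\|\le\frac98$. The desired maximizer is $Bv$, where $v:=\nabla\sigma_{\mathcal C_\lambda}(w')$. Let $\sigma:=\sigma_{\mathcal C_\lambda}(w')$. Then $\sigma\ge r/2$, because $\mathbb B(r/\sqrt2)\subseteq\mathcal C_\lambda$.

Let $\chi(t):=t^2/2$ for $0\le t\le2R$, and $\chi(t):=2Rt-2R^2$ for $t>2R$. The function $f:=\chi\circ\sigma_{\mathcal C}$ is convex and $2R^2$-Lipschitz. One LOO call gives its value and a subgradient.

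The proximal point $p$ of $\frac12\sigma_{\mathcal C}^2$ at $w'$ satisfies $\sigma_{\mathcal C}(p)\le\sigma_{\mathcal C}(w')<2R$. So $f$ agrees with $\frac12\sigma_{\mathcal C}^2$ near $p$, and by convexity $p$ is also the proximal point of $f$. By (1),
$$\nabla f_\lambda(w')=\sigma v\qquad\text{and}\qquad\langle\nabla f_\lambda(w'),w'\rangle=\sigma^2 .$$

Use Proposition 5 to find $\hat u$ within $\delta':=\delta r/(20\kappa)\le r^2/20$ of $\sigma v$. Set $\hat\sigma:=\sqrt{\langle\hat u,w'\rangle}$ and return $B\hat u/\hat\sigma$. Since $|\hat\sigma^2-\sigma^2|\le2\delta'$, we have $\hat\sigma\ge r/4$ and $|\hat\sigma-\sigma|\le4\delta'/r$. Therefore
$$\|B\hat u/\hat\sigma-Bv\|\le\frac{\delta'+R|\hat\sigma-\sigma|}{\hat\sigma}\le\frac{20\kappa\delta'}r=\delta .$$

**Cost.** Without the conditioning on $\Gamma$, we have $w'\sim\mathcal N(w,s^2I)$ with $s=\alpha/(32\kappa\sqrt d)$. The event $\|\Gamma\|\le4$ has probability at least $1/2$, so conditioning at most doubles the expected cost. With $G=2R^2$,
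$$\lambda G\sqrt d/s=128\,\kappa d\mu/\mu_\star .$$
The two bounds in Proposition 5 now give the claimed cost. ∎

### A.5 Proof of Proposition 8

Let $e_0,\dots,e_n$ be orthonormal, and write $g_i$ for the coordinate of a vector $g$ along $e_i$. Let $v_i:=2re_0+\frac R2e_i$ for $1\le i\le n$. Take $\mathcal C$ to be the convex hull of $\mathbb B(r)$ and these points, with the oracle rule of §A.2. Fix the seed.

Let $H:=\{x\in\operatorname{span}(e_1,\dots,e_n):\sum_ix_i=0\}$. For $x\in H$ with $\|x\|\le1$, set $w(x):=e_0+\frac rRx$. In this direction, $v_i$ has value $2r+\frac r2x_i\in[\frac32r,\frac52r]$. Points of $\mathbb B(r)$ have value at most $1.06r$.

Let $g=g(x)$ be the maximizer over the scheme's set $\mathcal C'$. Let $g^{(i)}$ be the corresponding maximizer when $v_i$ is deleted. Each has value at least $1-\alpha$ times the optimum of its instance. Write either one as a convex combination of the available $v_k$ and one point of $\mathbb B(r)$. Since $1.06/1.5<3/4$, the weight on the ball point is at most $4\alpha$.

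If $\|x\|=1$, then $\max_ix_i\ge\frac1{2n}$. As $g_0\le2r$,
$$\frac rR\langle g,x\rangle=\langle g,w(x)\rangle-g_0\ge\frac r{4n}-\frac52\alpha r>0 .$$
The map $g$ is continuous by Lemma 2. By Brouwer's theorem, its projection onto $H$ vanishes at some $x$ in the unit ball of $H$.

At this $x$, we have $g_1=\dots=g_n$, and
$$\sum_{i\ge1}g_i\ge(1-4\alpha)\frac R2-4\alpha r\sqrt n\ge0.48R .$$
On the other hand, $g^{(i)}_i\le4\alpha r\le0.02R/n$. So $\|g-g^{(i)}\|\ge0.46R/n>2\delta$ for every $i$. By Lemma 4.II and the coupling of §A.2, the algorithm receives each $v_i$ with probability at least $1/2$ on input $w(x)$. It therefore makes at least $n/2$ calls in expectation. ∎

### A.6 Proof of Theorem 9

**Lower bound.** Take $R=G$ and $r=G/3$, and run the smoothing scheme on $f=\sigma_{\mathcal C}$. A first-order call at $w\neq0$ is answered by $(\langle\mathcal O(w),w\rangle,\mathcal O(w))$, and a call at $0$ by $(0,0)$.

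Let $\varepsilon':=r/2000$, $t:=\varepsilon/\varepsilon'$ and $h(w):=\tilde f(tw)/t$. Then $|h-\sigma_{\mathcal C}|\le\varepsilon'$, and $\nabla h(w)=\nabla\tilde f(tw)$ is $Lt$-Lipschitz. A convex function at bounded distance from an $R$-Lipschitz function is itself $R$-Lipschitz. Proposition 10 therefore applies, and it gives the claim because $Lt\varepsilon'=L\varepsilon$.

**Upper bound.** Let $s:=\varepsilon/(4G\sqrt d)$. Draw $\xi\sim\mathcal N(0,s^2I)$ conditioned on $\|\xi\|\le\varepsilon/(2G)$, an event of probability at least $1/2$. The function $\tilde f:=f_{1/L}(\cdot+\xi)$ is convex and has $L$-Lipschitz gradient. It satisfies
$$|\tilde f-f|\le\frac{G^2}{2L}+\frac\varepsilon2\le\varepsilon .$$
Apply Proposition 5 at $w_j+\xi$ with $\lambda=1/L$, for which $\lambda G\sqrt d/s=4dG^2/(L\varepsilon)$. The conditioning at most doubles the expected cost. ∎
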